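# Coarse Q-learning at High Sensitivity, in the Worst Case: Towers, Transcendence, and Tarski's Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jehiel and Satpathy refine valuation equilibrium by letting the logit sensitivity $\beta$ of a coarse Q-learner diverge. We determine how slow and how complicated this limit can be. With $n\ge2$ similarity classes, steady-state choices and valuations always approach their limits at least as fast as some negative power of the $(n-2)$-fold iterated logarithm of $\beta$. No fewer logarithms suffice, even with equally likely menus, payoffs in $\{-1,0,1\}$, and a steady state that is globally stable for large $\beta$. In a four-class example, choice probabilities are not all within $0.01$ of their limits until $\beta>10^{10^{100}}$. We also show that the limiting valuations of decision problems with rational data are exactly the numbers definable without parameters in the real exponential field. Deciding whether a valuation equilibrium survives the refinement is Turing equivalent to deciding the theory of that field. These worst cases are non-generic: in almost every decision problem the error is $O(1/\beta)$.

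**Keywords:** Coarse Q-learning, Equilibrium Selection, Logit Limits, O-minimality

**JEL Codes:** C62, C63, C73, D83

## 1 Introduction

Nora buys coffee from whichever shop she passes. Shops stock different origins, and the beans that represent an origin vary from shop to shop. She remembers one average score per origin and tends to buy the origins that score well. An analyst who wants to predict her eventual habits does not know how sharply she responds to these scores, but believes that the response is sharp. He therefore reports the limit of her steady-state behavior as her sensitivity $\beta$ tends to infinity. How sensitive must Nora be for his report to be accurate? And can he compute it?

Jehiel and Satpathy (2026a) call Nora's procedure Coarse Q-learning (CQL). They prove that its steady states accumulate on the valuation equilibria of Jehiel and Samet (2007), and they propose the accumulation points as a refinement. Using the o-minimality of the real exponential field $\mathbb R_{\exp}$, they show that the refinement is generically finite. Their revision (2026b) extends finiteness to every decision problem, and Satpathy (2026) extends it to Markov environments. We ask how far these qualitative results can be made quantitative or effective.

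Our main finding is the exact number of logarithms in the worst-case rate. Write $\ell_0=\beta$ and $\ell_{j+1}=\log\ell_j$. For every $n\ge2$, we construct a problem with $n$ classes whose steady-state choice probabilities converge at rate $\ell_{n-1}/\ell_{n-2}$. Conversely, every problem with $n$ classes has error at most $\ell_{n-2}^{-c}$ for some $c>0$ and all large $\beta$. Each additional class can thus cost one more exponential in the sensitivity required, and it cannot cost two. The example has equally likely menus and payoffs in $\{-1,0,1\}$, and learning converges in it at every large $\beta$. In a variant, a steady state with negative average payoff persists up to a tower of exponentials, although the unique limit has positive average payoff.

Our second finding concerns the limit itself. Valuation equilibrium is defined by polynomial conditions, so one might expect the refinement to have an algebraic description. It has none. Problems with rational data have limiting valuations such as $e$, $\log 2$ and $e^e$, and we characterize the numbers that occur. Moreover, an algorithm that tests whether an equilibrium survives the refinement exists if and only if the theory of $\mathbb R_{\exp}$ is decidable, which is Tarski's exponential function problem.

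Both constructions use exact cancellations among payoffs. We show that some such degeneracy is necessary: after almost any shift of class payoffs, the error is $O(1/\beta)$.

Section 2 sets out the model and Section 3 works through the four-class example. Section 4 states the results. Section 5 discusses tracing procedures and games, Section 6 reviews earlier work, and Section 7 concludes. The appendix contains the proofs.

## 2 Model

### 2.1 Primitives and learning

We use the reduced decision trees of Jehiel and Satpathy (2026a). There is a set $\mathcal S$ of $n$ classes. In each period, a nonempty menu $\omega\subseteq\mathcal S$ is drawn independently with probability $p(\omega)$. Every class belongs to some menu of positive probability. Choosing $s\in\omega$ yields a payoff with mean $\pi_s(\omega)$ and finite variance. The tree is *rational* if $p$ and $\pi$ are.

We allow a class to have the same mean in all menus, as Jehiel and Satpathy (2026b) do. Given valuations $\mathbf v\in\mathbb R^{\mathcal S}$ and $\beta\ge0$, set

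$$
\sigma^s_\omega(\mathbf v)=\frac{e^{\beta v_s}}{\sum_{j\in\omega}e^{\beta v_j}}\quad(s\in\omega),
\qquad
g_s(\mathbf v)=\frac{\sum_{\omega\ni s}p(\omega)\sigma^s_\omega(\mathbf v)\pi_s(\omega)}{\sum_{\omega\ni s}p(\omega)\sigma^s_\omega(\mathbf v)} .
$$

The mean-field CQL dynamics are

$$\dot{\mathbf v}=g(\mathbf v)-\mathbf v. \tag{1}$$

The *sample-average learner* chooses according to $\sigma$. She values each class at the average of the payoffs it has given her, with a fixed positive pseudo-count on an arbitrary initial valuation.

### 2.2 Steady states and their limits

A *smooth valuation equilibrium* (SVE) is a pair $(\sigma(\mathbf v),\mathbf v)$ with $\mathbf v=g(\mathbf v)$. Let $\mathcal E(\beta)$ be the nonempty compact set of SVE, with $\sigma$ recorded on the menus of positive probability. Let $\mathcal E(\infty)$ be the set of accumulation points as $\beta\to\infty$. Its members are the *limiting* SVE (LSVE), and $\mathcal V(\infty)$ is the set of their valuation vectors.

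Every LSVE is a *valuation equilibrium* (VE) (Jehiel and Satpathy, 2026a, Appendix B.1(b)). This means that only classes of maximal valuation are chosen in each menu, and that

$$\sum_{\omega\ni s}p(\omega)\sigma^s_\omega\,(\pi_s(\omega)-v_s)=0\qquad\text{for all }s .$$

We measure the accuracy of the refinement by the *selection error*

$$
\Delta(\beta)=\max_{(\sigma,\mathbf v)\in\mathcal E(\beta)}\operatorname{dist}\big((\sigma,\mathbf v),\mathcal E(\infty)\big),
$$

in the sup norm. We write $f\asymp h$ if $|f/h|$ is eventually bounded above and away from zero, and $f\sim h$ if $f/h\to1$. Implied constants may depend on the tree. Finally, $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=e^{\operatorname{tow}(j)}$.

## 3 Illustration

Take four classes $0,1,2,3$, and make all fifteen menus equally likely. All payoffs are zero except the following.

| Class | Pays $-1$ in | Pays $+1$ in |
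|---|---|---|
| 1 | $\{0,1\}$ | |
| 2 | $\{0,2\}$ | $\{0,1,2\}$ |
| 3 | $\{0,3\}$, $\{0,1,2,3\}$ | $\{0,1,3\}$, $\{0,2,3\}$ |

In a steady state $v_0=0$. Let $w_k=-\beta v_k$, so that class $k$ has logit weight $e^{-w_k}$.

Class 1 loses only when it is chosen against class 0. Hence $w_1\asymp\beta e^{-w_1}$, and $w_1\sim\log\beta$.

The gains and losses of class 2 would cancel, except that class 1 occasionally displaces it in the favorable menu. Its net loss is therefore proportional to both weights:

$$w_2\asymp\beta e^{-w_1-w_2}\asymp w_1e^{-w_2}.$$

Class 2 thus faces the problem of class 1, with $w_1$ in place of $\beta$. In the same way, class 3 faces it with $w_2$ in place of $\beta$.

All valuations tend to zero, and choices tend to those of the ranking $0\succ3\succ2\succ1$. But the probability of choosing 3 from $\{0,3\}$ vanishes only like $\log\log\log\beta/\log\log\beta$.

This is visible at ordinary levels of accuracy. Suppose all choice probabilities are within $0.01$ of their limits, so that $w_3\ge\log99$. Inequality (5) in the appendix gives

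$$
w_2\ge\tfrac12w_3e^{w_3}>227,\qquad w_1\ge w_2e^{w_2}>8\cdot10^{100},\qquad \beta\ge w_1e^{w_1}>10^{10^{100}}. \tag{2}
$$

The tree has a continuum of VE. At $\mathbf v=0$, one may rank class 1 last and choose among the others in proportion to any positive weights. The steady state approaches this continuum quickly, and then moves along it very slowly.

## 4 Results

### 4.1 The worst-case rate

**Definition 1.** For $n=m+1\ge2$, the *ladder* $\mathcal L_n$ has classes $0,\dots,m$, and all nonempty menus are equally likely. If $0\in\omega$ and $k=\max\omega\ge1$, then $\pi_k(\omega)=(-1)^{|\omega|+1}$. All other payoffs are zero.

The ladder needs at most three alternatives per class, each with a menu-independent payoff. Its menu distribution satisfies Assumptions 4.1 and 4.2 of Jehiel and Satpathy (2026a).

**Theorem 1.** *The ladder $\mathcal L_n$ has a unique LSVE. Its valuations are zero, and its choices follow the ranking $0\succ m\succ m-1\succ\dots\succ1$. Moreover:*

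*(i) For all large $\beta$, the SVE is unique and globally asymptotically stable under (1), and the sample-average learner converges to it almost surely.*

*(ii) $\Delta(\beta)\asymp\ell_{n-1}/\ell_{n-2}$.*

*(iii) If $n\ge6$ and $\beta\le\operatorname{tow}(n-2-\lceil\log_2n\rceil)$, then in every SVE some binary-menu choice probability is more than $1/3$ from its limit. If $n=4$ and $\beta\le10^{10^{100}}$, the same holds with $0.01$ in place of $1/3$.*

No tree with $n$ classes needs a further logarithm.

**Theorem 2.** *For every tree with $n\ge2$ classes, there is $c>0$ such that $\Delta(\beta)\le\ell_{n-2}^{-c}$ for all large $\beta$.*

Since $\ell_{n-1}/\ell_{n-2}=\ell_{n-2}^{-1+o(1)}$, the two theorems match up to the exponent.

The proof of Theorem 2 counts scales of growth. Along a branch of SVE, $\beta$ and the $n-1$ relative logit weights generate a field of functions with room for at most $n$ scales. This field turns out to be closed under differentiation. As a result, it can contain the scale of $\ell_j$ only if it contains those of $\ell_0,\dots,\ell_{j-1}$. This leaves $\ell_0,\dots,\ell_{n-1}$, and a final argument shows that the last of these cannot be the scale of an error.

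### 4.2 Valuations and payoffs

In the ladder, the slow movement is among classes of nearly equal value. One more class carries it into valuations or payoffs. The *average payoff* of an SVE is $\sum_\omega p(\omega)\sum_{s\in\omega}\sigma^s_\omega\pi_s(\omega)$.

**Proposition 1.** *Let $n\ge3$.*

*(i) Some rational tree with $n$ classes has $\mathcal V(\infty)=\{\mathbf v^\infty\}$ and $\|\mathbf v-\mathbf v^\infty\|\asymp\ell_{n-2}/\ell_{n-3}$, uniformly over its SVE.*

*(ii) Some rational tree with $n$ classes, payoffs in $[-11,11]$ and a description of $2^{O(n)}$ bits has the following properties. Its unique LSVE has average payoff $1/6$. Yet the SVE graph over $0\le\beta\le\operatorname{tow}(n-3)$ has a connected component that covers this whole interval and on which the average payoff is negative.*

In part (ii), the new class is held back for as long as the last class of the ladder remains a serious competitor to class 0. Once the ladder class fades, the new class becomes strictly preferred to all others.

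### 4.3 What the limit can select

Call a real number *definable* if it is the only solution of some first-order formula, without parameters, in $\mathbb R_{\exp}=(\mathbb R;+,\cdot,<,0,1,\exp)$. The *survival problem* takes as input a rational tree and the rational valuation vector $\mathbf v$ of one of its VE. It asks whether $\mathbf v\in\mathcal V(\infty)$.

**Theorem 3.** *(i) A real number is a class valuation in an LSVE of some rational tree if and only if it is definable. Likewise, a number in $(0,1)$ is a choice probability in such an LSVE if and only if it is definable.*

*(ii) The survival problem is Turing equivalent to the first-order theory of $\mathbb R_{\exp}$.*

*Both statements remain true for trees that have a unique LSVE and whose supported menus are equally likely and contain at most three classes.*

By contrast, checking whether a given $\mathbf v$ is the valuation vector of a VE is a linear feasibility problem in $\sigma$. Macintyre and Wilkie (1996) proved that Schanuel's conjecture implies the decidability of $\mathbb R_{\exp}$. Under that conjecture the survival problem is therefore decidable, while an unconditional algorithm for it would settle Tarski's problem.

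The proof uses indifference to compute. A class that remains tied with a zero-payoff class must have gains and losses that balance. This imposes a rational equation on the logit weights, and suitable menus then perform arithmetic. Ties are exact only in the limit. The residual gaps, of order $1/\beta$, record the logarithms of the weights, and we amplify them to obtain the exponential function.

### 4.4 Generic trees

**Proposition 2.** *Fix a tree with $n$ classes, and add $z_s$ to every payoff of each class $s$. For all $z\in\mathbb R^n$ outside a semi-algebraic set of dimension less than $n$, the shifted tree has $\Delta(\beta)=O(1/\beta)$. If it is also rational, its LSVE have algebraic coordinates.*

By Fubini's theorem, the rate $O(1/\beta)$ holds in almost every tree. The constant is not uniform, because SVE vary upper hemicontinuously with the tree on bounded ranges of $\beta$.

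## 5 Discussion

### 5.1 Tracing the principal branch

Jehiel and Satpathy (2026a, footnote 27) suggest computing a VE by following the SVE from $\beta=0$ to a large sensitivity. Proposition 2 supports this for a fixed generic tree. Proposition 1(ii) shows that there is no moderate sensitivity at which it is always safe to stop. Suppose the stopping value is bounded by a tower of fixed height in the length of the input. Then on some rational trees the traced equilibrium misses the average payoff of the unique LSVE by more than $1/6$.

### 5.2 Logit equilibria of games

The same arguments apply to the logit equilibria of McKelvey and Palfrey (1995).

**Corollary 1.** *In every finite symmetric game with $n\ge2$ actions, there is $c>0$ such that, for large $\beta$, all symmetric logit equilibria are within $\ell_{n-2}^{-c}$ of their set of accumulation points. In some such game with $n$ players, the symmetric logit equilibrium is unique for large $\beta$, and its distance from its limit is $\asymp\ell_{n-1}/\ell_{n-2}$.*

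## 6 Related Literature

The model, the refinement and the use of o-minimality to study it are due to Jehiel and Satpathy (2026a,b). Satpathy (2026) shows, in communicating Markov decision problems, that the equilibria at high sensitivity form finitely many convergent analytic branches. We recover the bandit case of this branch structure in Lemma 2 and claim no novelty for it. To our knowledge, neither the worst-case rate nor the set of attainable limits has been determined before.

General results on $\mathbb R_{\exp}$ imply that *some* iterated logarithm bounds the error in each tree (van den Dries and Miller, 1994). Grigoriev (1994) proves related iterated-exponential bounds for Pfaffian sigmoids. Our count of scales follows Rosenlicht (1983), and Step 1 in the proof of Theorem 2 is a version of his asymptotic integration argument. What we add is the sharp count $n-2$ for logit fixed points and a decision problem that attains it.

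Classical refinements such as perfect and sequential equilibrium are semi-algebraic (Blume and Zame, 1994), and hence decidable. Theorem 3 separates the logit refinement of VE from them. Encoding equations in indifference conditions is familiar from Datta (2003), and Asadi and Chatterjee (2026) realize all real algebraic numbers as values of absorbing games. The ingredient special to our construction is the exponential gate. The logical tools, including the use of certified Newton approximations, come from Wilkie (1996) and Macintyre and Wilkie (1996).

## 7 Conclusion

The high-sensitivity limit of CQL is well behaved in almost every decision problem. Over all problems with $n$ classes, its rate requires exactly $n-2$ nested logarithms. Over all rational problems, its selections are as complicated as the real exponential field.

Two quantitative questions remain. We have not identified the best exponent $c$ in Theorem 2. And if the error is measured in valuations alone, our bounds leave the number of logarithms at either $n-3$ or $n-2$.

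## A Appendix: Proofs

### A.1 Theorem 1

For $\beta>0$, define $a_0=\beta$ and $a_k>0$ by $a_ke^{a_k}=a_{k-1}$. Then $a_k=\beta e^{-a_1-\dots-a_k}$. As $\beta\to\infty$, we have $a_k\sim\ell_k$ and $e^{-a_k}=a_k/a_{k-1}\sim\ell_k/\ell_{k-1}$.

Given functions $\theta_k:[0,\infty)^m\to[1/C,C]$, consider the equations

$$
w_k=\beta\,\theta_k(w)\,e^{-w_1-\dots-w_k},\qquad k=1,\dots,m. \tag{3}
$$

Call a nonempty compact set $\Lambda\subset[0,\infty)^m$ *balanced* if, for each $k$, the maximum and the minimum of $w_k$ on $\Lambda$ are attained at points satisfying the $k$th equation. Any nonempty compact set of solutions is balanced.

**Lemma 1.** *(a) On a balanced set, $|w_k-a_k|\le2^{k-1}\log C$ for all $k$.*

*(b) Suppose each $\log\theta_k$ has sup-norm Lipschitz constant $L<2^{1-m}$ on the region defined by these bounds. Then every balanced set is a single solution of (3).*

*Proof.* (a) Put $z_k=w_k-a_k$. Where the $k$th equation holds, $w_k>0$ and

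$$
z_k+\log(w_k/a_k)=\log\theta_k(w)-\sum_{i<k}z_i .
$$

The two terms on the left have the same sign. Hence $\max_\Lambda|z_k|\le\log C+\sum_{i<k}\max_\Lambda|z_i|$, and induction gives (a).

(b) Let $\delta_k=\max_\Lambda w_k-\min_\Lambda w_k$ and $\delta=\max_k\delta_k$. Subtract the displayed identity at the minimizer from the identity at the maximizer. This gives $\delta_k\le L\delta+\sum_{i<k}\delta_i$. Thus $\delta\le2^{m-1}L\delta$, so $\delta=0$. ∎

**Step 1: The equations of the ladder.** We have $g_0\equiv0$. When $v_0=0$, put $w_k=-\beta v_k$ and $y_k=e^{-w_k}$. For $k\ge1$, $g_k=-F_k/D_k$, where

$$
D_k=\sum_{\omega\ni k}\sigma^k_\omega\in[1,2^m],\qquad
F_k=\sum_{T\subseteq\{1,\dots,k-1\}}\frac{(-1)^{|T|}\,y_k}{1+y_k+\sum_{i\in T}y_i}.
$$

The quantity $F_k/y_k$ is an iterated difference of $t\mapsto1/t$. Applying the fundamental theorem of calculus $k-1$ times gives

$$
F_k=y_1\cdots y_k\,I_k,\qquad
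I_k=(k-1)!\int_{[0,1]^{k-1}}\Big(1+y_k+\sum_{i<k}u_iy_i\Big)^{-k}du, \tag{4}
$$

with $I_1=1/(1+y_1)$. In particular $g_k<0$. The function $I_k$ is smooth and positive on $y\in[0,1]^m$. The condition $v_k=g_k$ is therefore the $k$th equation of (3), with $\theta_k=I_k/D_k$ bounded above and away from zero.

**Step 2: The limit and the rate.** By Lemma 1(a), every SVE has $w_k=a_k+O(1)$. Hence $|v_k|=O(\ell_1/\beta)$ and $y_k\asymp\ell_k/\ell_{k-1}$. For $1\le k<m$,

$$y_k/y_{k+1}=\ell_{k-1}^{-1+o(1)}=o(y_m).$$

So valuations tend to zero and choices tend to those of the stated ranking, with all errors $O(y_m)$. The error in the menu $\{0,m\}$ is $y_m/(1+y_m)$. This proves uniqueness of the LSVE and part (ii).

**Step 3: Stability.** Let $\beta\to\infty$. Uniformly on the region of Lemma 1(a), $y\to0$ and each $\sigma_\omega$ tends to a pure choice. Therefore

$$\partial_{w_j}I_k=-y_j\,\partial_{y_j}I_k\to0,\qquad \partial_{w_j}\sigma^k_\omega=-\sigma^k_\omega(\mathbf 1\{j=k\}-\sigma^j_\omega)\to0,$$

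where $\sigma^j_\omega=0$ for $j\notin\omega$. Lemma 1(b) thus applies for large $\beta$, and the SVE is unique.

Now take a nonempty compact invariant set of (1). At a point of this set where $v_s$ is extremal, $\dot v_s=0$, so $v_s=g_s$. It follows that $v_0=0$ and $v_k<0$ throughout the set, and that the set is balanced in the coordinates $w$. It therefore consists of the SVE alone. Since $g$ is bounded, (1) has a compact global attractor. This attractor must be the SVE, which is thus globally asymptotically stable.

For the sample-average learner, we use Proposition 1 of Jehiel and Satpathy (2026b). It states that, almost surely, the limit set of valuations and empirical class frequencies is nonempty and compact, has positive frequencies, and is invariant under a joint ODE. In that ODE, $\dot v_s$ is a positive multiple of $g_s(\mathbf v)-v_s$. The extremum argument above applies unchanged, which proves (i).

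**Step 4: Explicit bounds.** Consider an SVE with $y_1\le\dots\le y_m$, and let $k\ge2$. Comparing integrands in (4) gives $I_k\le(k-1)I_{k-1}$. Exchanging $k-1$ and $k$ in each menu gives $D_k\ge D_{k-1}$. Also $F_1\le y_1$ and $D_1\ge1$. Since $w_k=\beta F_k/D_k$,

$$
w_{k-1}\ge\frac{w_ke^{w_k}}{k-1}\quad(2\le k\le m),\qquad \beta\ge w_1e^{w_1}. \tag{5}
$$

Suppose all binary-menu probabilities are within $1/3$ of their limits. Then $y_m\le1/2$ and $y_{k-1}\le y_k/2$ for $k\ge2$. So (5) applies, and $w_k\ge(n-k)\log2$.

Put $w_0=\beta$, $u_k=w_k-\log n$ and $k_0=n-2-\lceil\log_2n\rceil$. For $n\ge6$ we have $k_0\ge1$ and $u_{k_0}\ge2\log2>1$. Whenever $k\ge1$ and $u_k\ge1$, (5) gives

$$u_{k-1}\ge(u_k+\log n)e^{u_k}-\log n\ge e^{u_k}.$$

Hence $\beta>u_0\ge\operatorname{tow}(k_0)$. For $n=4$ and accuracy $0.01$, (5) gives (2). This proves (iii). ∎

### A.2 Theorem 2

Let $\mathbb R_{\rm an}$ be the real field with restricted analytic functions. Its expansion $\mathbb R_{\rm an,exp}$ is o-minimal (van den Dries and Miller, 1994). We use definable choice, monotonicity, cell decomposition and dimension theory as in van den Dries (1998).

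The germs at $+\infty$ of functions of $\beta$ definable in $\mathbb R_{\rm an,exp}$ form a field $\mathcal H$. It is closed under differentiation, and each germ has a limit in $[-\infty,\infty]$.

Call nonzero germs $f_1,\dots,f_r$ *asymptotically independent* if no nonzero integer vector $q$ gives $\prod f_i^{q_i}\asymp1$. Such germs are algebraically independent over $\mathbb R$, because any nonzero polynomial in them has a single dominant monomial. We need two published results.

* **Ax's theorem** (Ax, 1971, Theorem 3). If $x_1,\dots,x_d\in\mathcal H$, with $d\ge1$, are $\mathbb Q$-linearly independent modulo constants, then $\mathbb R(x_1,\dots,x_d,e^{x_1},\dots,e^{x_d})$ has transcendence degree at least $d+1$ over $\mathbb R$.
* **The valuation inequality** (van den Dries, Macintyre and Marker, 1994, §3; van den Dries, 1997, §5). If $r$ asymptotically independent germs are $\mathbb R_{\rm an}$-definable functions of the same $k$ germs of $\mathcal H$, then $r\le k$.

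Label the classes $0,\dots,m$. A *branch* is a definable selection of an SVE for all large $\beta$. It is bounded and so converges to an LSVE. Along a branch, put

$$x_i=\beta(v_i-v_0),\qquad y_i=e^{x_i},\qquad K=\mathbb R(y_1,\dots,y_m),\qquad H=K(\beta).$$

All choice probabilities lie in $K$, and so do the valuations $v_s=g_s$. Moreover

$$x_i=\beta R_i(y),\qquad i=1,\dots,m, \tag{6}$$

for rational functions $R_i=g_i-g_0$. Thus $x_i\in H$, and $H$ has transcendence degree at most $n$ over $\mathbb R$.

**Lemma 2.** *The field $H$ is closed under differentiation. For large $\beta$, the SVE form finitely many branches, so $\mathcal E(\infty)$ is finite.*

*Proof.* Let $d$ be the dimension of the $\mathbb Q$-span of the $x_i$ modulo constants. Then $K$ has transcendence degree at most $d$. The field $H$ has transcendence degree at least $d+1$, by Ax's theorem if $d\ge1$ and trivially if $d=0$. So $\beta$ is transcendental over $K$.

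The matrix $J=(y_j\,\partial R_i/\partial y_j)$ has entries in $K$. Hence $\det(I-\beta J)$ is a polynomial in $\beta$ over $K$ with constant term $1$, and it is nonzero. Differentiating (6) gives $(I-\beta J)x'=R(y)$. Therefore $x_i'$ and $y_i'=y_ix_i'$ lie in $H$.

If singular solutions of (6) existed for arbitrarily large $\beta$, definable choice would give a branch with $\det(I-\beta J)=0$. So for large $\beta$ the SVE are isolated, and by compactness they are finite in number. Cell decomposition completes the proof. ∎

Choose a branch that attains $\Delta(\beta)$. Each coordinate minus its limit lies in $K$. It therefore suffices to show that every nonzero $f\in K$ with $f\to0$ satisfies

$$\log(1/|f|)\ge c\,\ell_{n-1}\quad\text{eventually, for some }c>0. \tag{7}$$

Say that two germs tending to $+\infty$ have the same *scale* if their logarithms are $\asymp$. Germs of pairwise different scales are asymptotically independent, so $H$ contains at most $n$ scales. Let $u\in H$ have the smallest.

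**Step 1: If $h\in H$ has a larger scale than $u$, then $H$ contains a germ $\sim\log h$.** Let $\partial=(u/u')\,d/d\beta$ denote differentiation with respect to $\log u$. By Lemma 2, it maps $H$ to itself. We apply l'Hôpital's rule repeatedly; all the limits involved exist in $[-\infty,\infty]$.

The germ $b=\partial h/h\in H$ has the same limit as $\log h/\log u$, namely $+\infty$. The germ $a=\partial b/b\in H$ has the same limit as $\log b/\log u$, which lies in $(0,\infty]$ by the choice of $u$. Thus $1/a$ is bounded, and $\partial(1/a)\to0$. Consequently

$$\partial(b/a)=b\,\big(1+\partial(1/a)\big)\sim b=\partial\log h,$$

and $b/a\sim\log h$.

**Step 2: Descending the scales.** Start from $h_0=\beta$ and iterate Step 1. This gives $h_0,\dots,h_s\in H$ with $h_j\sim\ell_j$, where $h_s$ has the smallest scale and $s\le n-1$. Since $1/|f|\in H$ tends to infinity, $\log(1/|f|)\ge c\,\ell_{s+1}$ for some $c>0$. If $s\le n-2$, this proves (7).

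Assume from now on that $s=n-1$. Then $H$ has transcendence degree $n$, so $\beta,y_1,\dots,y_m$ are algebraically independent. The scales of $H$ are exactly those of $h_0,\dots,h_{n-1}$.

**Step 3: The $y_i$ are asymptotically independent.** Otherwise $t=q\cdot x\in H$ is bounded for some nonzero integer vector $q$. The germ $e^t=\prod y_i^{q_i}\in H$ is nonconstant. Since the exponential function is not algebraic on any interval, $t$ and $e^t$ are algebraically independent.

Extend them to a transcendence basis $t,e^t,f_3,\dots,f_n$ of $H$. Every element of $H$ is a semi-algebraic function of this basis. Because $t$ is bounded, $e^t$ is an $\mathbb R_{\rm an}$-definable function of $t$. So the $n$ asymptotically independent germs $h_j$ are $\mathbb R_{\rm an}$-definable functions of $n-1$ germs. This contradicts the valuation inequality.

**Step 4: Excluding the last scale.** The field $K$ has transcendence degree $m$, so $f,y_1,\dots,y_m$ are not asymptotically independent. By Step 3, there are an integer $r\ge1$ and an integer vector $q$ with

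$$r\log(1/|f|)=q\cdot x+O(1).$$

If $1/|f|$ had the scale of $h_{n-1}$, then $q\cdot x\asymp\ell_n$ would be an element of $H$ of still smaller scale. This is impossible. Hence $1/|f|$ has the scale of some $h_j$ with $j\le n-2$, and (7) follows. ∎

### A.3 Proposition 1 and Corollary 1

**Observers.** Suppose class $0$ always pays zero, and write $y_s=e^{\beta v_s}$. An *observer of class $r$* is a new class $\star$ that appears only in two equally likely menus. It pays $-1$ in $\{\star,0\}$ and $-2$ in $\{\star,r\}$. The other class in each menu pays zero. At any SVE, $y_\star\le e^{-\beta}$ and

$$
v_\star=-2+\frac{y_r+y_\star}{1+y_r+2y_\star}. \tag{8}
$$

*Proof of Proposition 1.* Let $m=n-2$, and start from $\mathcal L_{m+1}$.

(i) Add an observer of class $m$, keeping all supported menus equally likely. This raises $D_m$ by at most $1$ and leaves the ladder equations otherwise unchanged. Apply Lemma 1(a) to each SVE separately, treating the values of the $\theta_k$ as constants. It gives $v_k=O(\ell_1/\beta)$ for the ladder classes and $y_m\asymp\ell_m/\ell_{m-1}$. By (8), $v_\star+2\asymp y_m$, which proves (i).

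(ii) Put $C=(2m+2)^{m+1}$ and $\eta=\frac12C^{-2^{m-1}}$. Give the ladder menus total probability $1/2$, and multiply the payoffs of class $m$ by $\eta$. Add a class $\tau$ with menus $\{\tau\}$, $\{\tau,0\}$ and $\{\tau,0,m\}$, each of probability $1/6$. In these menus $\tau$ pays $1$, $-11$ and $11$ respectively, and the other classes pay zero. The description has $2^{O(n)}$ bits.

At an SVE, $v_0=0$ and $v_1,\dots,v_m<0$. Equations (3) hold with an extra factor $\eta$ in the last one. Measured in units of the probability of a ladder menu, $1\le D_k\le2^{m+1}$. So (4) gives $\theta_k\in[1/C,C]$. In addition,

$$
D_\tau v_\tau=1-\frac{11\,y_\tau y_m}{(1+y_\tau)(1+y_\tau+y_m)},\qquad D_\tau=\sum_{\omega\ni\tau}\sigma^\tau_\omega\in[1,3]. \tag{9}
$$

Let $\beta\to\infty$. Lemma 1(a), with the constant $C/\eta$, shows that the ladder classes have the same limit as before. In particular $y_m\to0$, so the right side of (9) tends to $1$. Thus $\tau$ is chosen in all its menus in the limit, and $v_\tau\to1/3$. At an SVE, the average payoff is the mean of the valuations weighted by choice frequencies. Its limit is therefore $1/6$.

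Now let $0<\beta\le\operatorname{tow}(m-1)$. Then $a_{m-1}\le1$, because $a_k>1$ implies $a_{k-1}>e^{a_k}$. Lemma 1(a), applied to the first $m-1$ equations, gives

$$w_m\le\eta C\beta e^{-w_1-\dots-w_{m-1}}\le\eta\,C^{2^{m-1}}a_{m-1}\le\tfrac12 .$$

So $y_m>1/2$. If $v_\tau$ were zero, the right side of (9) would be less than $1-11/10<0$, a contradiction. At $\beta=0$, (9) gives $v_\tau<0$.

By Browder (1960), the fixed-point graph of a continuous family of self-maps of a compact box, indexed by a compact interval, has a connected component that covers the interval. On this component $v_\tau$ never vanishes, so it stays negative. The average payoff is then negative as well. ∎

*Proof of Corollary 1.* For a symmetric logit equilibrium $(q_0,\dots,q_m)$, put $y_i=q_i/q_0$. The equilibrium conditions have the form (6), and each $q_i$ lies in $K$. The proof of Theorem 2 applies without change.

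For the lower bound, give each player $m=n-1$ opponents. Action $0$ pays zero. Action $k\ge1$ pays minus the probability that $k$ opponents, sampled in order without replacement, play $1,\dots,k$ respectively. Against the symmetric profile $q$, its expected payoff is $-q_1\cdots q_k$.

So $w_k=-\log y_k$ solves (3) with $\theta_k=(1+\sum_iy_i)^{-k}\in[n^{-m},1]$. The gradient of $\log\theta_k$ in $w$ vanishes as $y\to0$. Lemma 1 gives uniqueness for large $\beta$ and an error $\asymp y_m\asymp\ell_{n-1}/\ell_{n-2}$. ∎

### A.4 Theorem 3

An *exponential polynomial* in $t=(t_1,\dots,t_k)$ is an integer polynomial in the $t_i$ and $e^{\pm t_i}$. We use three published facts.

* **(W1)** Every parameter-free formula $\varphi(t)$ is equivalent in $\mathbb R_{\exp}$ to $\exists t'\,G(t,t')=0$ for some exponential polynomial $G$ (Wilkie, 1996). For existential formulas, this rewriting is elementary and effective.
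* **(W2)** If an exponential polynomial in $k$ variables has a real zero, then one of its zeros is a nonsingular zero of a system of $k$ exponential polynomials (Wilkie, 1996, Theorem 5.1).
* **(MW)** The theory of $\mathbb R_{\exp}$ is axiomatized by a recursive set of sentences together with the true existential sentences (Macintyre and Wilkie, 1996). This part of their work is unconditional.

For a rational tree, $\mathcal E(\infty)$ is defined by a parameter-free formula that can be written down from the tree. So the survival problem reduces to the theory of $\mathbb R_{\exp}$. By Lemma 2, $\mathcal E(\infty)$ is finite, so each coordinate of each of its points is definable. It remains to prove the converses.

**Step 1: Specifying trees.** Class $0$ always pays zero, so $v_0=0$ at every SVE. Write $x_s=\beta v_s$, $y_s=e^{x_s}$ and

$$[s|i]=\frac{y_s}{y_s+y_i},\qquad[s|i,j]=\frac{y_s}{y_s+y_i+y_j}.$$

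We specify each further class $s$ by a rational linear combination $N_s$ of these symbols and the constant $1$. The coefficients are the payoffs of $s$ in the menus $\{s,i\}$, $\{s,i,j\}$ and $\{s\}$. All unspecified payoffs are zero. The supported menus are the singletons and the menus mentioned, and they are equally likely. At the end we add one observer, which has no singleton menu.

For every class other than the observer, the SVE condition is

$$
\beta N_s=D_sx_s,\qquad D_s=\sum_{\omega\ni s,\ p(\omega)>0}\sigma^s_\omega, \tag{10}
$$

where $D_s\ge1$ is bounded. Using $s$ in the specification of another class changes $D_s$ but not $N_s$. By (10), **$N_s$ has the sign of $x_s$, and $N_s\to0$ if $x_s$ stays bounded.**

Throughout, take any sequence of SVE with $\beta\to\infty$. Pass to a subsequence along which every $y_s$ converges in $[0,\infty]$.

**Step 2: Arithmetic.** Consider a new class $h$ with one of the following specifications. Here $\lambda>0$ is rational, and $T$ consists of one or two classes with total weight $y_T$.

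$$
\begin{aligned}
\lambda-(1+\lambda)[h|T]&=\frac{\lambda y_T-y_h}{y_h+y_T},\\
[h|j]-2[h|i]&=\frac{y_h\,(y_i-2y_j-y_h)}{(y_h+y_i)(y_h+y_j)},\\
[h|i]+[h|j]-2[h|k]&=\frac{y_h\,\big(y_k(y_i+y_j)-2y_iy_j-(y_i+y_j-2y_k)y_h\big)}{(y_h+y_i)(y_h+y_j)(y_h+y_k)} .
\end{aligned}
$$

Each expression is a positive continuous function times $A-By_h$, where $A$ and $B$ depend only on the inputs. Suppose the inputs have finite positive limits at which $A,B>0$. The sign condition excludes $y_h\to0$ and $y_h\to\infty$. So $N_h\to0$, and $y_h$ tends to the limit of $A/B$.

The first gate gives copies, sums and positive rational multiples. With class $0$ as input, it also gives constants. The second gate then gives positive differences. The third, with inputs $(y_i,y_j,y_k)=(3U+V,\,U,\,2U)$, gives $2U^2/V$. This provides squares and reciprocals, and hence products through $2UV=(U+V)^2-(U^2+V^2)$.

Any rational function $P/Q$ over $\mathbb Q$ equals $PQ/Q^2$. Each of $PQ$ and $Q^2$ is a difference of two polynomials with positive coefficients. So there is a finite circuit of classes whose output weight tends to the value of $P/Q$, whenever the inputs have finite positive limits at which $Q\ne0$ and $P/Q>0$. All weights in the circuit then have finite positive limits.

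**Step 3: A class $u$ with $\beta(y_u-1)\to1$.** Introduce four classes:

$$
\begin{gathered}
N_b=-[b|0],\qquad N_c=1-2[c|0,b],\qquad N_{u'}=1-2[u'|u],\\
N_u=\tfrac14\big([u|c]-[u|0,b]\big)-\big([u|0]-[u|u']\big)+\big([u|0,b]-[u|u',b]\big).
\end{gathered}
$$

Class $c$ will appear in no further menus.

For $b$, (10) reads $\beta y_b/(1+y_b)=-D_bx_b$. So $x_b\to-\infty$, $y_b\to0$ and $\beta y_b\to\infty$. Also $v_b=N_b/D_b\to0$.

For $c$, the sign condition gives $1<y_c<1+y_b$, and (10) gives

$$
1+y_b-y_c=(1+y_b+y_c)D_cx_c/\beta=O(y_b/\beta).
$$

Hence $x_c\sim y_b$ and $1+y_b-y_c\sim2D_cy_b/\beta$.

For $u'$, we have $N_{u'}=\tanh((x_u-x_{u'})/2)$. So $x_{u'}$ has the sign of $x_u$, and $|x_{u'}|\le|x_u|$.

For $u$, we have $N_u=P-(y_{u'}-1)S$, where

$$
P=\frac{y_u(1+y_b-y_c)}{4(y_u+y_c)(y_u+1+y_b)}>0,
$$

$$
S=\frac{y_u}{(y_u+1)(y_u+y_{u'})}-\frac{y_u}{(y_u+1+y_b)(y_u+y_{u'}+y_b)}>0 .
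$$

If $x_u\le0$, then $N_u>0$, contrary to the sign condition. So $0<x_{u'}\le x_u\le\beta P=O(y_b)$, and $y_u,y_{u'}\to1$.

It follows that $D_c=1+[c|0,b]+[c|u]\to2$, that $\beta P\sim y_b/4$, and that $S\sim y_b/4$. Equation (10) for $u'$ gives $x_u-x_{u'}=O(x_{u'}/\beta)$, so $y_{u'}-1\sim x_u$. Equation (10) for $u$ now reads

$$(1+o(1))\,\frac{y_b}4=x_u\Big(D_u+(1+o(1))\,\frac{\beta y_b}4\Big).$$

Since $\beta y_b\to\infty$, we obtain $\beta x_u\to1$, as required.

**Step 4: The exponential gate.** Let $d$ be a class with $[d|0]\to q\in(0,1/3)$. Then $1+y_d\to a:=1/(1-q)\in(1,3/2)$. For rational $\kappa>0$, introduce

$$N_h=\kappa\big([h|0,d]-[h|u,d]\big),\qquad N_{h'}=1-2[h'|h].$$

Class $h$ will appear in no further menus. Later circuits use its copy $h'$.

With $Z=1+y_d+y_h$, equation (10) is

$$D_hx_h=\frac{\kappa\,\beta(y_u-1)\,y_h}{Z(Z+y_u-1)}.$$

So $x_h$ is positive and bounded, $y_{h'}$ has the same limit as $y_h$, and $D_h=3/2+2y_h/Z+o(1)$. By Step 3, the limit $x$ of $x_h$ solves

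$$
x\,\big(7e^x+10a+3a^2e^{-x}\big)=2\kappa. \tag{11}
$$

Because $3a^2<7$, the left side has positive derivative in $x$ on $[0,\infty)$. For $x>0$ it also has positive derivative in $a$. Thus (11) has a unique nonnegative root $X_\kappa(q)$, which is positive and analytic in $q$, with $X_\kappa'<0$.

Two consequences will be used. First, every positive number equals $X_\kappa(q)$ for some rational $\kappa$ and some $q\in(0,1/3)$. Second, $q$, $e^{X_\kappa(q)}$ and $X_\kappa(q)$ are rational functions over $\mathbb Q$ of the limits of $y_d$ and $y_{h'}$. For $X_\kappa(q)$, this follows from (11).

**Step 5: Certificates.** Let $F$ be a system of $k$ exponential polynomials in $k$ variables. Take positive rationals $\kappa_1,\dots,\kappa_k$, a rational matrix $M$, and a rational cube $I=\prod_i[\alpha_i,\alpha_i+\rho]\subset(0,1/3)^k$. Put

$$X(q)=(X_{\kappa_i}(q_i))_{i\le k},\qquad\Phi(q)=q-MF(X(q)).$$

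Call these data a *certificate* if $\Phi(I)\subset\operatorname{int}I$ and $\|D\Phi\|<1$ on $I$, in the operator norm induced by the sup norm. Then $\Phi$ has a unique fixed point $q^*$ in $I$. We say that the certificate *names* $\xi=X(q^*)$.

Every nonsingular zero $\xi$ of $F$ with positive coordinates is named by some certificate. To see this, choose $\kappa$ and $q^*$ with $X(q^*)=\xi$. Choose $M$ close enough to $D(F\circ X)(q^*)^{-1}$ that $\|D\Phi\|\le1/4$ near $q^*$. Any small rational cube whose center is within $\rho/8$ of $q^*$ then works.

Positivity is no restriction. Add a variable $t_0$ and the equation $t_0=N$ for a large integer $N$, and substitute $t_i-t_0$ for each $t_i$. This preserves nonsingularity.

Certificates can be effectively enumerated. Indeed, $\Phi$ and $D\Phi$ are computable functions, and the two conditions are strict inequalities on a compact rational cube.

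**Step 6: A tree for each certificate.** Include class $0$ and the classes of Step 3. For each $i\le k$, add a class $d_i$ with

$$N_{d_i}=\alpha_i+\rho\,[d_i|f_i]-[d_i|0].$$

Attach to $d_i$ an exponential gate $(h_i,h_i')$ with parameter $\kappa_i$. The class $f_i$ is the output of an arithmetic circuit, with inputs $(d_j,h_j')_{j\le k}$, for

$$
y_{d_i}\,\frac{\alpha_i+\rho-\Phi_i(q)}{\Phi_i(q)-\alpha_i}. \tag{12}
$$

Here $q_j$, $X_j$ and $e^{X_j}$ are replaced by their rational expressions from Step 4.

Whatever $y_{f_i}$ does, the sign condition keeps $x_{d_i}$ bounded, because $0<\alpha_i<\alpha_i+\rho<1$. So $N_{d_i}\to0$, and the vector $q$ with $q_i=\lim[d_i|0]$ lies in $I$. Step 4 therefore applies.

Expression (12) is defined and positive at the limit, because $\Phi(I)\subset\operatorname{int}I$. So Step 2 applies and gives $[d_i|f_i]\to(\Phi_i(q)-\alpha_i)/\rho$. The condition $N_{d_i}\to0$ now says that $q_i=\Phi_i(q)$. Hence $q=q^*$.

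Let $Y>0$ be the value at $(\xi,e^\xi)$ of a rational function over $\mathbb Q$. Add a circuit with output $r$ such that $y_r\to Y$. Add also the menu $\{0,r\}$, if it is not yet present, and an observer of $r$.

In the resulting tree, every weight other than $y_b$ and $y_\star$ has a finite positive limit that does not depend on the subsequence. Both $y_b$ and $y_\star$ tend to zero, and $b$ and $\star$ share no menu. The tree therefore has a unique LSVE. In it, all valuations other than $v_\star$ are zero, and by (8),

$$
\sigma^r_{\{0,r\}}=\frac Y{1+Y},\qquad v_\star=-2+\frac Y{1+Y}. \tag{13}
$$

The supported menus are equally likely and have at most three classes. The construction is effective.

**Step 7: Part (i).** Let $\zeta\in(0,1)$ be definable. By (W1) and (W2), it is the first coordinate of a nonsingular zero of a square system. Apply Steps 5 and 6 with $Y=\zeta/(1-\zeta)$. By (13), $\zeta$ is a limiting choice probability and $\zeta-2$ is a limiting valuation. Adding a rational constant to all payoffs adds it to all valuations, so every definable number is a limiting valuation.

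**Step 8: Part (ii).** Suppose we have an oracle for the survival problem. Write a given existential sentence as $\exists t\,G(t)=0$, and put

$$\tilde G(t_0,\dots,t_k)=G(t_1-t_0,\dots,t_k-t_0).$$

Enumerate all square systems in $k+1$ variables together with their certificates. For each certificate, build the tree of Step 6 with $Y=1+\tilde G(\xi)^2$.

Let $\mathbf v$ have $v_\star=-3/2$ and all other coordinates zero. It is the valuation vector of a VE. Indeed, the LSVE is a VE in which $\star$ is never chosen, and it remains a VE when $v_\star$ is replaced by any negative number. By (13), $\mathbf v\in\mathcal V(\infty)$ if and only if $\tilde G(\xi)=0$.

By (W2) and Step 5, the oracle answers yes for some certificate exactly when $G$ has a zero. So the true existential sentences are enumerable relative to the oracle. By (MW), so are all true sentences. Since either a sentence or its negation is true, the theory of $\mathbb R_{\exp}$ is decidable relative to the oracle. ∎

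### A.5 Proposition 2

Let $P$ be an ordered partition of the classes into $k$ blocks, and let $B(s)$ be the block of $s$. Let $Q_P$ be the set of positive $q\in\mathbb R^n$ that sum to one on each block. It has dimension $n-k$.

The *top block* of a menu $\omega$ is the highest block that it meets. Write $\hat\omega$ for the intersection of $\omega$ with that block. Among the supported menus containing $s$, retain those whose top block is lowest. Let $g^P_s(q)$ be the average of the unshifted payoffs $\pi_s(\omega)$ over these menus, with weights proportional to $p(\omega)/\sum_{j\in\hat\omega}q_j$. Define the smooth semi-algebraic map

$$\Xi_P:\mathbb R^k\times Q_P\to\mathbb R^n,\qquad\Xi_P(c,q)_s=c_{B(s)}-g^P_s(q).$$

For each $P$, we exclude two sets of shifts $z$:

1. the critical values of $\Xi_P$;
2. the vectors $(c_{B(s)}-\gamma_s)_s$, where $c\in\mathbb R^k$ and $(q,\gamma)$ lies in the closure of the graph of $g^P$ but not in the graph.

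Both sets are semi-algebraic. The first has dimension less than $n$ by Sard's theorem. So does the second, because the frontier of the graph has dimension less than $n-k$.

Fix any other $z$ and a branch of the shifted tree. Let $P$ order the classes by their limiting valuations, and put

$$c_B=\beta^{-1}\log\sum_{s\in B}e^{\beta v_s},\qquad q_s=e^{\beta(v_s-c_{B(s)})}.$$

Then $(c,q)$ converges, and $\log q_s=o(\beta)$.

The weight of $\omega$ in $g_s$ is proportional to $p(\omega)/\sum_{j\in\omega}e^{\beta v_j}$. Different blocks have different limiting valuations. So classes outside $\hat\omega$, and menus that were not retained, make exponentially small relative contributions. The SVE condition becomes

$$
\Xi_P(c,q)_s=z_s-\beta^{-1}\log q_s+O(e^{-\delta\beta})\qquad\text{for some }\delta>0. \tag{14}
$$

The right side tends to $z_s$. By the second exclusion, the limit of $q$ lies in $Q_P$, so the right side is $z_s+O(1/\beta)$. By the first exclusion and the inverse function theorem, $(c,q)$ is within $O(1/\beta)$ of its limit.

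Now $v_s=c_{B(s)}+O(1/\beta)$. Up to exponentially small errors, $\sigma_\omega$ is $q$ normalized on $\hat\omega$. So the branch converges at rate $O(1/\beta)$. There are finitely many branches by Lemma 2, and hence $\Delta(\beta)=O(1/\beta)$.

If the shifted tree is rational, the limit of $(c,q)$ is an isolated solution of $\Xi_P=z$, a semi-algebraic system defined over $\mathbb Q$. Its coordinates are algebraic, and so are those of the LSVE. ∎
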